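# The Price of Nonlinearity in Global Optimization with Parametric Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy zeroth-order global optimization when the objective lies in a known smooth family with $d$ parameters. Liu and Wang (2023) obtained regret $\tilde O(d^2\sqrt T/\mu)$, where $\mu$ is the local strong convexity of the squared loss. Linear families have regret $\Theta(d\sqrt T)$. We ask how much of this difference is unavoidable. Let $\kappa=FC_h/\mu$, where $F$ bounds the functions and $C_h$ bounds their Hessians, and let $\sigma$ be the noise level. When $\kappa$ is at most polynomial in $d$, we prove that the minimax regret is
$$\Theta\big(\sigma\sqrt T\,(d+d^{3/4}\sqrt\kappa)\big),$$
with no logarithmic factors. The lower bound uses a model that stores the identity of its best action in a wiretap code. For arbitrary $\kappa$, and for families whose gradients are only Hölder continuous, we determine the minimax regret up to a factor $O(\log^{1/3}(2d))$.

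## 1 Introduction

The task is to solve
$$\max_{x\in\mathcal X}f(x)$$
for an unknown $f$ that need have no regularity in $x$. In round $t$ the learner chooses $x_t$ and sees $y_t=f(x_t)+\eta_t$, where the $\eta_t$ are independent, centered and $\sigma$-sub-Gaussian. With $f^*=\sup f$, its cumulative regret is
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

Liu and Wang (2023) assume that $f=f_{w^*}$ for a family $f_w$ that is twice differentiable in $w\in\mathbb R^d$, and that uniform exploration identifies $w^*$. Their algorithm GO-UCB has regret $\tilde O(d^2\sqrt T/\mu)$. They note that the exponent of $T$ is optimal, since linear models are a special case. This leaves a question about the dimension: *how much harder is a smooth model than a linear model with the same number of parameters?*

A short calculation suggests an answer. After $n$ uniform queries, $w^*$ is known to accuracy $r\approx\sqrt{d/(\mu n)}$, so linearizing the model leaves an error of order $r^2$. Linear bandit algorithms amplify such an error by $\sqrt d$. Balancing $n$ against $\sqrt d\,r^2T$ gives $d^{3/4}\sqrt{T/\mu}$.

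One might expect the amplification to be avoidable here, because the model is realizable and identifiable. In the known hard instances for amplification, the best of $M$ actions is described by $\log M$ bits. Exploration reveals about $d$ bits while localizing $w^*$, so a small part of it would locate that action. We show that a smooth model can prevent this, and that $3/4$ is the correct exponent.

**GO-PE Algorithm.** Our upper bounds come from *Global Optimization via Phased Elimination*.

> **Phase I:** Explore uniformly and choose centers near $w^*$.
>
> **Phase II:** Run elimination on the linearization at each center, and share the queries among these runs.

**Contributions.**

1. We find the minimax regret up to constants when $\kappa\le d^{O(1)}$. If all bounds are of order one and the conditioning is the best possible, it is $\Theta(d^{5/4}\sqrt T)$. The GO-UCB bound in that case is $\tilde O(d^3\sqrt T)$.
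2. We find it up to constants when $\kappa\ge e^d$, where it is $\Theta(\sigma\sqrt{dT}\,\kappa^{d/(2d+4)})$. Between these two regimes our bounds differ by $O(\log^{1/4}(2d))$.
3. For models with $s\in(1,2)$ derivatives in $w$ and fixed $d$, we show that it is $\Theta\big(T^{2(d+s)/((s+2)d+4s)}\big)$. Thus $\sqrt T$ regret needs both derivatives.

**Technical novelties.**

1. Our hard parameter has a large block and a tiny block. The tiny block determines the best action through a linear term, but it is too small for exploration to detect. The large block tells the model how to cancel that term at every other action. We encode the large block so that exploration learns almost nothing about the best action until a constant fraction of the block has been read.
2. Our algorithm can spend extra queries in two ways: on higher-order designs, which reduce amplification, and on additional centers, which reduce the linearization error. Each is useful in a different regime, and together they match the lower bounds.

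## 2 Related Work

The setting is due to Liu and Wang (2023). It has been extended to federated learning (Li et al., 2024) and to quantum oracles (Siam et al., 2025). The latter work freezes the gradient features after Phase I, as we do. To our knowledge, the only published lower bound for the setting is the linear one, $\Omega(d\sqrt T)$ (Dani et al., 2008). Other analyses of nonlinear bandits use the eluder dimension (Russo and Van Roy, 2013) or specific structure in the action (Huang et al., 2021; Rajaraman et al., 2024).

Du et al. (2020) and Lattimore et al. (2020) used nearly orthogonal vectors to show that misspecification is amplified in linear bandits. Lattimore et al. also give an elimination algorithm, and Foster et al. (2020) adapt to unknown misspecification. Combining these algorithms with Phase I of GO-UCB already gives the upper bound in Theorem 4.1 up to logarithms. Our main contribution is the matching lower bound, together with the rates in the other regimes.

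Several tools are borrowed. Coset coding against an eavesdropper is due to Wyner (1975) and Ozarow and Wyner (1984). Informative but costly actions appear in lower bounds such as that of Hao et al. (2020). Designs for powers of linear functions follow Barvinok (2014), and our multiscale net follows Pierce (1970). Sharing queries among runs is a form of regret balancing (Abbasi-Yadkori et al., 2020). Phase-dependent confidence levels remove the logarithm from linear elimination in arXiv:2612.23457, and our thresholds use the same principle.

## 3 Preliminaries

### 3.1 Notations

We write $f_x(w)=f_w(x)$ and differentiate in $w$. Unmarked norms are Euclidean. For the exploration distribution $\mathcal U$, let
$$L(w)=\mathbb E_{x\sim\mathcal U}\big(f_x(w)-f_x(w^*)\big)^2.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. As usual, all selections made by an algorithm are taken to be measurable.

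### 3.2 Assumptions

**Assumption 3.1 (Realizability).** $f=f_{w^*}$ for some $w^*$ in a known compact convex set $\mathcal W\subset[0,1]^d$.

**Assumption 3.2 (Smoothness).** For a given $s\in(1,2]$, all $x$ and all $w,w'\in\mathcal W$,
$$|f_x(w)|\le F,\qquad\|\nabla f_x(w)\|\le C_g,\qquad\|\nabla f_x(w)-\nabla f_x(w')\|\le C_h\|w-w'\|^{s-1}.$$

**Assumption 3.3 (Growth).** For given $\mu,\tau>0$ and $\gamma\in(0,2)$, all $w\in\mathcal W$ satisfy
$$L(w)\ge\min\left\{\tfrac\mu2\|w-w^*\|^2,\ \tfrac\tau2\|w-w^*\|^\gamma\right\}.$$

The setting of Liu and Wang is $s=2$ with an additional self-concordance condition on $L$. Our upper bounds do not use that condition. Our hard models satisfy it, because they are $C^\infty$ and have $L(w)=\frac\mu2\|w-w^*\|^2$ for every $w^*$.

Throughout we take $\mu\le2C_g^2/d$. This is forced whenever $w^*$ is an interior point: Assumption 3.3 then gives $\mathbb E\,\nabla f_x(w^*)\nabla f_x(w^*)^\top\succeq\frac\mu2I$, and we take traces.

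For fixed values of these constants, the minimax regret is
$$\mathfrak R_T=\sup_{\text{models}}\ \inf_{\text{algorithms}}\ \sup_{w^*,\ \text{noise}}\mathbb E R_T.$$
Algorithms know the model, the constants and $T$. We write $T\ge T_0$ for a threshold that is polynomial in $d$, in $F,C_g,C_h,\mu,\tau,\sigma$ and in their reciprocals. The polynomial depends only on $s$ and $\gamma$.

**Additional notations.** Let
$$Q_0=\Big[C_h^2\,(dF/\mu)^s\,(T/\sigma^2)^{(2-s)/2}\Big]^{2/(s+2)}.$$
For $s=2$ this equals $d\kappa$. A *budget* is a number $K$ with $1\le K\le10d^2(1+Q_0)$. It corresponds to a target regret $\sigma\sqrt{KT}$, and it determines
$$\Delta=\sigma\sqrt{K/T},\qquad n=\sigma\sqrt{KT}/F,\qquad r=\sigma\sqrt{d/(\mu n)}.$$
Substitution gives
$$T\Delta=nF=\sigma\sqrt{KT},\qquad C_hr^s/\Delta=(Q_0/K)^{(s+2)/4}.\tag{1}$$
The exponent of $T$ in $Q_0$ is below $1/3$. Hence $1/n$, $r$, $\Delta$, $nK/T$ and $K\log T/T$ all decay as powers of $T$, uniformly over budgets. Each condition below that is said to hold "for large $T$" therefore holds for $T\ge T_0$.

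## 4 Main Results

### 4.1 Algorithm

GO-PE takes a budget $K$ and integers $1\le q\le d$ and $m\ge0$. Put
$$N=\binom{d+q-1}{q},\qquad A=(2N)^{1/(2q)},\qquad B=4FN+320\sigma^2N^2/\Delta.$$

**Phase I (Localization).**

1. Query $\lceil n\rceil$ points from $\mathcal U$. Let $\tilde w$ be the least-squares estimate over $\mathcal W$.
2. Query $\lceil n\rceil$ new points from $\mathcal U$. Let $\hat w$ minimize
$$\sum_i\big(y_i-f_{x_i}(\tilde w)-\langle\nabla f_{x_i}(\tilde w),w-\tilde w\rangle\big)^2$$
over $w\in\mathcal W$ with $\|w-\tilde w\|\le\rho_0:=\lceil n\rceil^{-(s+1)/(4s)}$.
3. If $m=0$, set $\mathcal C=\{\hat w\}$. Otherwise let $\mathcal C=\bigcup_{j=0}^m\mathcal C_j$, where $\mathcal C_j$ is a maximal $4^j2^{-m}r$-separated subset of $\{w\in\mathcal W:\|w-\hat w\|\le2^jr\}$.

**Phase II (Elimination).** Keep one run of $\mathrm{Elim}(z)$, defined below, for each $z\in\mathcal C$. Suppose this run has made $t_z$ queries, with observations summing to $S_z$. Give the next query to a run with the largest index $(S_z+2B)/t_z$, where unused runs have index $+\infty$.

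**Subroutine $\mathrm{Elim}(z)$.** Let $\ell^*\ge0$ be the least integer with $\sigma\sqrt{2N}\,2^{-\ell^*}\le\Delta$. Start from $\mathcal X_0=\mathcal X$. For $\ell=0,\dots,\ell^*$:

1. Choose $x^1,\dots,x^{2N}\in\mathcal X_\ell$ such that, for all $\theta\in\mathbb R^d$,
$$\sup_{x\in\mathcal X_\ell}|\langle\nabla f_x(z),\theta\rangle|\le2\Big(\sum_i\langle\nabla f_{x^i}(z),\theta\rangle^{2q}\Big)^{1/(2q)}.\tag{2}$$
Such points exist by Lemma A.2.
2. Query each point $4^\ell$ times. Fit $\hat f_\ell(x)=f_x(z)+\langle\nabla f_x(z),\hat\theta\rangle$ to the $2N$ averages by minimizing the $2q$-norm of the residuals.
3. Let $\mathcal X_{\ell+1}$ consist of the $x\in\mathcal X_\ell$ with $\hat f_\ell(x)\ge\sup_{\mathcal X_\ell}\hat f_\ell-\delta_\ell$, where $\delta_\ell=2^{3(\ell^*-\ell)/2}\Delta$.

Afterwards, repeat any point of $\mathcal X_{\ell^*+1}$.

### 4.2 Regret Upper and Lower Bounds

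**Theorem 4.1 (Bounded Hessians).** Let $s=2$, $\kappa=FC_h/\mu$ and $T\ge T_0$. GO-PE with $q=1$, $m=0$ and $K=d^2+d^{3/2}\kappa$ satisfies
$$\mathbb ER_T\le C\sigma\sqrt T\,\big(d+d^{3/4}\sqrt\kappa\big).$$
Conversely, for every $\beta>0$ there is $c_\beta>0$ such that $\kappa\le d^\beta$ implies
$$\mathfrak R_T\ge c_\beta\,\sigma\sqrt T\,\big(d+d^{3/4}\sqrt\kappa\big).$$

**Theorem 4.2 (All regimes).** Let $s\in(1,2]$ and $T\ge T_0$. Define
$$Q=\max\{Q_0,2d\},\quad\alpha=1+\frac d{\log Q},\quad\nu=\frac{(s+2)d}{(s+2)d+4s},\quad\Lambda=Q^{\nu/2}\alpha^{1/(s+2)}.$$
Then
$$c\,\sigma\sqrt T\,(d+\Lambda)\ \le\ \mathfrak R_T\ \le\ C\sigma\sqrt T\,\big(d+\Lambda\log^{1/(s+2)}(e\alpha)\big).$$
GO-PE attains the upper bound. Since $\alpha\le3d$, the two sides differ by $O(\log^{1/(s+2)}(2d))$.

**Remark 4.3 (When nonlinearity is free).** For $s=2$, the minimax regret has the linear order $\sigma d\sqrt T$ exactly when $\kappa=O(\sqrt d)$. If $F,C_g,C_h,\sigma$ are of order one, then $\kappa=\Omega(d)$, so this cannot happen as $d$ grows. At $\mu\asymp1/d$ our hard model has $O(d^{5/2})$ distinct actions and forces regret $\Omega(d^{5/4}\sqrt T)$. A finite-armed algorithm that ignores the model achieves this rate (Audibert and Bubeck, 2009).

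**Remark 4.4 (Poor conditioning).** If $s=2$ and $\kappa\ge e^d$, then $\alpha\le2$ and
$$\mathfrak R_T=\Theta\big(\sigma\sqrt{dT}\,\kappa^{d/(2d+4)}\big).$$
In this regime several linearizations do better than one.

**Remark 4.5 (Fewer derivatives).** If $s<2$ and only $T$ grows, then
$$\mathfrak R_T=\Theta\big(T^{2(d+s)/((s+2)d+4s)}\big).$$
The exponent exceeds $1/2$ in every dimension and increases to $2/(s+2)$ as $d\to\infty$.

## 5 Proof Overview

All statements in this section assume $T\ge T_0$. Appendix A collects auxiliary facts, and Appendix B contains the full proofs.

### 5.1 Localization Guarantee

**Lemma 5.1.** Put $J_0=1$ and $J_m=2\cdot3^d2^{md}$ for $m\ge1$. Then $|\mathcal C|\le J_m$ and
$$\mathbb E\min_{z\in\mathcal C}\|z-w^*\|^{2s}\le C(2^{-m}r)^{2s}.$$

The first regression localizes $w^*$ up to a logarithmic factor. The second removes that factor.

### 5.2 Regret Analysis

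**Lemma 5.2.** Condition on Phase I, fix $z\in\mathcal C$, and let $\epsilon=C_h\|z-w^*\|^s$. There is a random variable $\xi\ge0$ with
$$\mathbb E\xi\le C(\Delta+A^2\epsilon^2/\Delta)$$
such that, for every $t$, the first $t$ observations of $\mathrm{Elim}(z)$ sum to at least $t(f^*-\xi)-2B$.

The run at the center nearest to $w^*$ therefore keeps a high index. This limits how much the other runs can lose.

**Proposition 5.3.** If $J_mN^2\le K$, then GO-PE satisfies
$$\mathbb ER_T\le C\sigma\sqrt{KT}\,(1+X^2),\qquad X=A\,2^{-ms}(Q_0/K)^{(s+2)/4}.$$

### 5.3 Hard Models

**Proposition 5.4.** We always have $\mathfrak R_T\ge c\sigma d\sqrt T$. Moreover, there are absolute constants $c_0\in(0,1)$ and $d_0$ such that $\mathfrak R_T\ge\sigma\sqrt{KT}/10$ for every budget $K$ satisfying (a) or (b).

**(a)** $K^{s/d}\le c_0(Q_0/K)^{(s+2)/4}$.

**(b)** $d\ge d_0$. With $p=\lfloor d/2\rfloor$ and $M=\lceil40K\rceil$, we have $M\le2^{p/3}$. There are $M$ unit vectors in $\mathbb R^p$ whose largest absolute pairwise inner product $\chi$ satisfies $\chi\le c_0(Q_0/K)^{(s+2)/4}$.

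Both constructions have costly *probes*, which measure coordinates of $w^*$, and cheap *candidates*, one of which beats the rest by $\Delta$. In (a), each candidate is a bump in parameter space, and the Hölder condition limits its height to about $C_hr^s$. In (b), a linear term supplies the height $\Delta$, and the bumps only cancel cross terms of size $\chi\Delta$. This gains a factor $1/\chi$. The wiretap code ensures that the probes cannot exploit the small number of candidates.

Theorems 4.1 and 4.2 follow by choosing $K$, $q$ and $m$.

## 6 Conclusion

Identifiability does not protect a smooth model from the amplification of its linearization error. In polynomially conditioned problems, the resulting cost is $\Theta(\sigma d^{3/4}\sqrt{\kappa T})$ on top of the linear rate.

These are worst-case statements: the hard model may depend on $T$, and we make no claim about the computational efficiency of GO-PE. The factor $\log^{1/(s+2)}(e\alpha)$ in Theorem 4.2 remains open. The same logarithm separates random constructions of nearly orthogonal vectors from the rank bound of Alon (2009).

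## A Auxiliary Technical Lemmas

We use the following standard facts. For two bandits with $N(0,\sigma^2)$ noise, the KL divergence between histories stopped at a bounded stopping time is the expected sum of the squared mean differences at the queried points, divided by $2\sigma^2$. For every event $E$,
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2,\qquad|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}.$$

**Lemma A.1 (Lattimore and Szepesvári, 2020, Theorem 24.2).** Let $d\le2T$. For every algorithm for linear bandits on the unit ball of $\mathbb R^d$ with $N(0,1)$ noise, some parameter of norm at most $d/\sqrt T$ causes expected regret at least $cd\sqrt T$.

**Lemma A.2 (Design).** On every nonempty $\mathcal X_\ell$ there are $2N$ points, with repetitions allowed, satisfying (2).

*Proof.* We use the determinant exchange argument from optimal design (see Madan et al., 2019). The functions $x\mapsto\langle\nabla f_x(z),\theta\rangle^q$ span a space of bounded functions of dimension $N'\le N$. The case $N'=0$ is trivial. Otherwise let $\varphi(x)\in\mathbb R^{N'}$ list the values of a basis.

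Choose $2N$ points for which $G=\sum_i\varphi(x^i)\varphi(x^i)^\top$ has determinant at least $2/3$ of the supremum. Put $\lambda(x)=\varphi(x)^\top G^{-1}\varphi(x)$. Since $\sum_i\lambda(x^i)=N'$, some $i$ has $\lambda(x^i)\le1/2$. Replacing $x^i$ by $x$ multiplies the determinant by
$$(1-\lambda(x^i))(1+\lambda(x))+\big(\varphi(x)^\top G^{-1}\varphi(x^i)\big)^2.$$
This is at most $3/2$, so $\lambda(x)\le2$. By Cauchy–Schwarz, every $g$ in the space satisfies $g(x)^2\le2\sum_ig(x^i)^2$. Apply this to the $q$-th powers. ∎

**Lemma A.3 (Interpolation).** Let $Z$ be a finite $\rho$-separated subset of a Euclidean space, and let $|e_z|\le\epsilon$ for $z\in Z$. There is a $C^\infty$ function $g$ with $g(z)=e_z$, $|g|\le\epsilon$ and $\|\nabla g\|\le C\epsilon/\rho$, whose gradient is $(s-1)$-Hölder with constant $C\epsilon/\rho^s$.

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1/5,\infty)$. Take $g(w)=\sum_ze_z\psi(\|w-z\|^2/\rho^2)$. The supports are disjoint, so $\|\nabla g\|\le C\epsilon/\rho$ and $\|\nabla^2g\|_{\rm op}\le C\epsilon/\rho^2$, independently of the dimension. For the Hölder bound, use $\min\{1,u\}\le u^{s-1}$. ∎

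**Lemma A.4 (Coset code).** For all sufficiently large $p$, there are at least $2^{p/3}$ disjoint sets in $\{\pm1\}^p$ with two properties:

1. Distinct words in their union differ in more than $p/20$ coordinates.
2. For a uniform word from any one set, any $\lfloor p/20\rfloor$ coordinates are independent uniform signs.

*Proof.* Let $k=\lceil p/3\rceil$. Choose a uniformly random pair of subspaces $D_0\subset D_1\subset\mathbb F_2^p$ of dimensions $k$ and $2k$. A fixed nonzero word lies in $D_1$ with probability at most $2^{2k-p}$, and in $D_0^\perp$ with probability at most $2^{-k}$. At most $2^{0.29p}$ words have weight at most $p/20$. So for large $p$, some pair has no nonzero word of such weight in $D_1$ or in $D_0^\perp$.

Take the $2^k$ cosets of $D_0$ in $D_1$, written as sign vectors. The condition on $D_1$ gives the first property. The condition on $D_0^\perp$ says that $D_0$ projects onto every set of $\lfloor p/20\rfloor$ coordinates surjectively, which gives the second. ∎

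**Lemma A.5 (Nearly orthogonal vectors).** For $M\ge2$, there are $M$ unit vectors in $\mathbb R^p$ with $\chi\le2\sqrt{\log M/p}$. If $M\le p^\beta$ and $p$ is large in terms of $\beta$, one can achieve $\chi\le2\lceil3\beta\rceil/\sqrt p$.

*Proof.* For the first claim, take independent normalized sign vectors and apply Hoeffding's inequality to every pair.

The second is the construction of DeVore (2007). Choose a prime $\ell\in[\sqrt p/2,\sqrt p]$ and let $k=\lceil3\beta\rceil<\ell$. Take the normalized indicators in $\mathbb R^{\ell^2}$ of the graphs of polynomials of degree at most $k$ over $\mathbb F_\ell$. There are $\ell^{k+1}\ge p^\beta$ of them. Two graphs meet in at most $k$ points, so $\chi\le k/\ell$. ∎

## B Missing Proofs

We repeatedly use the following consequence of Assumption 3.2 and the convexity of $\mathcal W$:
$$|f_x(w)-f_x(z)-\langle\nabla f_x(z),w-z\rangle|\le C_h\|w-z\|^s.\tag{3}$$

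### B.1 Localization Guarantee

*Proof of Lemma 5.1.* In Steps 1 and 2 we write $n$ for $\lceil n\rceil$. Rounding up only improves the bounds.

**Step 1: The first regression.** For fixed $w$, let $D_i=f_{x_i}(w)-f(x_i)$. The excess squared loss of sample $i$ is $Z_i(w)=D_i^2-2\eta_iD_i$. With $\lambda=1/(8(F+\sigma)^2)$, we have $\lambda D_i^2\le1/2$ and
$$\mathbb E[e^{-\lambda Z_i}\mid x_i]\le e^{-3\lambda D_i^2/4}\le1-\lambda D_i^2/2.$$
Hence $\mathbb E\exp(-\lambda\sum_iZ_i(w))\le\exp(-\lambda nL(w)/2)$.

Take an $n^{-7}$-net $\mathcal N\subset\mathcal W$ of size at most $(3\sqrt d\,n^7)^d$. By Markov's inequality, with probability at least $1-2n^{-5}$ we have $\sum_i|\eta_i|\le\sigma n^6$ and
$$\tfrac n2L(w)\le\sum_iZ_i(w)+\lambda^{-1}\log(n^5|\mathcal N|)\quad\text{for all }w\in\mathcal N.$$
Now $\sum_iZ_i(\tilde w)\le0$. Also $Z_i$ is $C_g(4F+2|\eta_i|)$-Lipschitz and $L$ is $4FC_g$-Lipschitz. Passing from $\tilde w$ to its nearest net point gives, for large $T$,
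$$L(\tilde w)\le C(F+\sigma)^2d\log n/n.$$
Since $(s+1)/(4s)<1/2$, Assumption 3.3 then yields $\|\tilde w-w^*\|\le\rho_0$ for large $T$.

**Step 2: The second regression.** Condition on a first sample with $\|\tilde w-w^*\|\le\rho_0$. Let $h=\hat w-w^*$, so that $\|h\|\le2\rho_0$. Let $G$ have rows $\nabla f_{x_i}(\tilde w)^\top$, let $P$ be the projection onto its column space, and put $\Sigma=\mathbb E[G^\top G/n]$.

The parameter $w^*$ is feasible in the second regression. Comparing its objective value with that of $\hat w$ and using (3) gives
$$\|Gh\|\le2\|P\eta\|+2\sqrt n\,C_h\rho_0^s.$$
For large $T$, Assumption 3.3 and (3) give
$$\tfrac\mu2\|h\|^2\le L(\hat w)\le2h^\top\Sigma h+8C_h^2\rho_0^{2s}.$$
Combining these bounds,
$$\tfrac{\mu n}2\|h\|^2\le16\|P\eta\|^2+24nC_h^2\rho_0^{2s}+8n\rho_0^2\,\|G^\top G/n-\Sigma\|_{\rm op}.$$

We bound the $L^4$ norm of each term on the right.

- Given the design, $\|P\eta\|^2$ is a sum of at most $d$ squares of $\sigma$-sub-Gaussian variables. Its norm is at most $C\sigma^2d$.
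- The second term equals $24C_h^2n^{-(s-1)/2}$.
- By Hoeffding's inequality applied entrywise, the third has norm at most $CdC_g^2n^{-1/(2s)}$.

The last two are at most $\sigma^2d$ for large $T$. The failure event of Step 1 contributes at most $2d^4n^{-5}$ to $\mathbb E\|h\|^8$. Therefore $\mathbb E\|h\|^8\le Cr^8$, which proves the lemma for $m=0$.

**Step 3: The centers.** By a volume bound, $|\mathcal C_j|\le(3\cdot2^{m-j})^d$. Summing over $j$ gives $|\mathcal C|\le J_m$.

If $\|h\|\le2^mr$, use $\mathcal C_j$ for the least $j\ge0$ with $\|h\|\le2^jr$. Otherwise any point of $\mathcal C_0$ is within $2\|h\|\le2^{1-m}\|h\|^2/r$ of $w^*$. In both cases
$$\min_{z\in\mathcal C}\|z-w^*\|\le2^{-m}r\,(1+4\|h\|^2/r^2).$$
Raise this to the power $2s\le4$ and apply Step 2. ∎

### B.2 Regret Analysis

*Proof of Lemma 5.2.* Queries are assigned before their noise is seen. So the noises received by this run form a conditionally $\sigma$-sub-Gaussian sequence. If the horizon interrupts the run, continue it fictitiously with zero noise.

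**Step 1: Estimation error.** Let $Z_\ell$ be the Euclidean norm of the $2N$ noise averages in stage $\ell$. Minkowski's inequality gives
$$\|Z_\ell\|_{L^4}\le C\sigma\sqrt{2N}\,2^{-\ell}\le C2^{\ell^*-\ell}\Delta.$$
By (3), the residual vector of $\theta=w^*-z$ has $2q$-norm at most $A\epsilon+Z_\ell$. The residual vector of $\hat\theta$ is no larger. Thus (2) and (3) give
$$E_\ell:=\sup_{\mathcal X_\ell}|\hat f_\ell-f|\le5A\epsilon+4Z_\ell.$$
Let $D_\ell=(2E_\ell-\delta_\ell)_+$. For $u\ge0$ and $v>0$, we have $(u-v)_+\le\min\{u^2/v,\ u^4/v^3\}$. Hence
$$\mathbb ED_\ell\le C\,\frac{A^2\epsilon^2}{\delta_\ell}+C\,\frac{\mathbb EZ_\ell^4}{\delta_\ell^3}\le C\,\frac{A^2\epsilon^2}{\delta_\ell}+C2^{-(\ell^*-\ell)/2}\Delta.$$
Summing the geometric series, $D=\sum_\ell D_\ell$ satisfies $\mathbb ED\le C(\Delta+A^2\epsilon^2/\Delta)$.

**Step 2: Loss from elimination.** If $x$ is removed in stage $\ell$, some survivor $x'$ has $\hat f_\ell(x')>\hat f_\ell(x)+\delta_\ell$. Then $f(x')\ge f(x)-D_\ell$. So the supremum of $f$ over the active set drops by at most $D_\ell$.

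Every survivor is within $\delta_\ell+2E_\ell\le2\delta_\ell+D_\ell$ of $\sup_{\mathcal X_\ell}f$. Therefore every point of $\mathcal X_{\ell+1}$ has gap at most $2\delta_\ell+D$. The first $t$ queries of the run have regret at most
$$4FN+\sum_{\ell<\ell^*}2N4^{\ell+1}\cdot2\delta_\ell+t(2\Delta+D)\le B+t(2\Delta+D).$$
Here we used $4^{\ell^*}<8N\sigma^2/\Delta^2$ when $\ell^*\ge1$.

**Step 3: Observed rewards.** Let $W_t$ be minus the sum of the run's first $t$ noises, and let $\zeta=\sup_t(W_t-B)_+/t$. For $u>0$, the process $\exp(2u(W_t-ut)/\sigma^2)$ is a supermartingale. Ville's inequality gives $\mathbb P(\zeta>u)\le e^{-2uB/\sigma^2}$. So $\mathbb E\zeta\le\sigma^2/(2B)\le\Delta$. Take $\xi=2\Delta+D+\zeta$. ∎

*Proof of Proposition 5.3.* Phase I costs at most $4F\lceil n\rceil\le C\sigma\sqrt{KT}$.

Apply Lemma 5.2 to the center nearest $w^*$. Its index is always at least $f^*-\xi$. By Lemma 5.1 and (1), $\mathbb E\xi\le C\Delta(1+X^2)$.

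Whenever a run $z$ is selected, it therefore satisfies $S_z+2B\ge t_z(f^*-\xi)$. Apply this just before its last query. At the end of the horizon,
$$t_zf^*-S_z\le t_z\xi+2B+2F+\max_t|\eta_t|.$$
Sum over $z$ and take expectations. The observed rewards and their means have the same expected sum, so Phase II costs at most
$$T\,\mathbb E\xi+J_m\big(2B+2F+\sigma\sqrt{2\log(2T)}\big).$$
Since $J_mN^2\le K$, the second term is at most $C\big(FK+\sigma^2K/\Delta+\sigma K\sqrt{\log(2T)}\big)$. For large $T$ this is at most $C\sigma\sqrt{KT}$. ∎

### B.3 Hard Models

*Proof of Proposition 5.4.* The noise is $N(0,\sigma^2)$. Let $\mathcal W$ be the ball of radius $\min\{1/2,F/(4C_g)\}$ about the center of $[0,1]^d$, and move the origin to that center. Put $b=\sqrt{\mu d/2}\le C_g$.

**The linear bound.** Take $f_x(w)=b\langle x,w\rangle$ on the unit sphere with uniform $\mathcal U$. Then $L(w)=\frac\mu2\|w-w^*\|^2$. An algorithm for the sphere is an algorithm for the ball, and the optimal values agree. Lemma A.1, rescaled by $\sigma$, gives $\mathfrak R_T\ge c\sigma d\sqrt T$. Its hard parameters lie in $\mathcal W$ for large $T$.

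**The common structure of (a) and (b).** Let $\mathcal X=[0,1]$ with uniform $\mathcal U$, and split it into $d$ equal intervals. Points of the $k$-th interval are *probes*, with reward
$$-F/2+bw_k\in[-3F/4,-F/4].$$
At $M$ exceptional points, the *candidates*, replace the reward by functions $g_1,\dots,g_M$. Again $L(w)=\frac\mu2\|w-w^*\|^2$. The candidates could instead be given a small positive mass, which changes $\mu$ arbitrarily little and does not affect the argument.

For each $j$ we will construct a distribution of parameters on which
$$g_i(w^*)=\Delta\,\mathbf 1\{i=j\}.\tag{4}$$
Fix an algorithm, and let $P_j$ be the resulting law. Put $t_0=\lceil T/(4K)\rceil$, which is at most $T/(2K)$ for large $T$. Let $E_j$ be the event that candidate $j$ is queried $t_0$ times, with at most $n$ probes before the last of these queries.

Outside $E_j$, either more than $n$ probes are made or at least $T/2$ rounds miss the best action. By (1), the regret is then at least $\sigma\sqrt{KT}/4$. It therefore suffices to find $j$ with $P_j(E_j)\le3/5$.

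Since $\sum_j\mathbf 1_{E_j}\le T/t_0\le4K$, every reference law $P_0$ satisfies
$$\min_jP_0(E_j)\le4K/M.\tag{5}$$
To study $E_j$, stop the history after the $t_0$-th query of candidate $j$, just before the number of probes would exceed $n$, or at time $T$, whichever comes first. This stopped history determines $E_j$.

**Case (a).** Let $M=\lceil4Ke^{4d}\rceil$ and $\rho=rM^{-1/d}/3\ge crK^{-1/d}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So the cube $[-r/\sqrt d,r/\sqrt d]^d$ contains $M$ points that are $\rho$-separated. These are the hard parameters, and they lie in $\mathcal W$ for large $T$.

Lemma A.3 supplies functions satisfying (4). By (1) and hypothesis (a), their gradients have Hölder constant $C\Delta/\rho^s\le C_h$ when $c_0$ is small. For large $T$, their gradient norms are at most $C_h\rho^{s-1}\le C_g$ and their values are at most $\Delta\le F$.

Under $P_0$, let all probes have mean $-F/2$ and all candidates have mean zero. For the stopped histories,
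$$\mathrm{KL}(P_j\|P_0)\le\frac{nb^2r^2}{2d\sigma^2}+\frac{t_0\Delta^2}{2\sigma^2}\le\frac d4+\frac14.$$
By (5), some $j$ has $P_0(E_j)\le e^{-4d}$. For this $j$,
$$P_j(E_j)\le\frac{d/4+1/4+\log2}{4d}<\frac35.$$

**Case (b), Step 1: The model.** Write $w=(u,v)$ with $u,v\in\mathbb R^p$. If $d$ is odd, the candidates ignore the remaining coordinate, and the hard parameters set it to zero. Let $v_1,\dots,v_M$ be the given unit vectors.

Put $c_1=10^{-5}$ and $a=c_1r/\sqrt d$. Let $Z_1,\dots,Z_M\subset\{\pm a\}^p$ be scaled copies of sets from Lemma A.4. Their union is $\rho$-separated for $\rho=c_1r/4$.

By Lemma A.3, choose a function $h_i$ that vanishes on $Z_i$ and equals $\Delta\langle v_i,v_j\rangle$ on $Z_j$ for each $j\ne i$. Define
$$g_i(u,v)=\tfrac12C_g\langle v_i,v\rangle-h_i(u).$$
The linear term does not affect the Hölder constant of the gradient. That constant is at most $C\chi\Delta/\rho^s\le C_h$, by (1) and hypothesis (b). For large $T$ we also have
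$$\|\nabla g_i\|\le C_g/2+C_h\rho^{s-1}\le C_g,\qquad|g_i|\le F/8+\Delta\le F.$$

Under $P_j$, take $u$ uniform on $Z_j$ and $v=2\Delta v_j/C_g$. These parameters lie in $\mathcal W$ for large $T$, and they satisfy (4).

We compare $P_j$ with two auxiliary laws, which need not belong to the model. Under $P_j'$, the block $u$ is uniform on $Z_j$, the probes respond as if $v=0$, and all candidates have mean zero. The law $P_0$ is defined in the same way, with $u$ uniform on $\{\pm a\}^p$.

**Step 2: The tiny block is hard to detect.** Condition on $u$. Between $P_j$ and $P_j'$, probe means differ by at most $2b\Delta/C_g\le2\Delta$, and only candidate $j$ changes. For large $T$, the stopped histories have KL divergence at most
$$\frac{2n\Delta^2}{\sigma^2}+\frac{t_0\Delta^2}{2\sigma^2}\le\frac{2nK}T+\frac14\le0.3.$$
Pinsker's inequality and averaging over $u$ give
$$P_j(E_j)\le P_j'(E_j)+0.4.\tag{6}$$

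**Step 3: The large block hides $j$.** Let $p'=\lfloor p/20\rfloor$, which is at least $d/100$ for large $d_0$. Let $k=\lceil2n/p'\rceil$, which is at most $300n/d$ for large $T$.

The first $k$ answers for one coordinate of $u$ have one of two Gaussian laws $\pi_+,\pi_-$, according to its sign. Their total variation distance $\varepsilon$ satisfies
$$\varepsilon\le\sqrt k\,ba/\sigma\le c_1\sqrt{150}\le13c_1.$$
Write $\pi_\pm=(1-\varepsilon)\pi_0+\varepsilon\pi_\pm'$ for probability measures $\pi_0,\pi_+',\pi_-'$.

We can now generate the observations under $P_j'$ and $P_0$ by one procedure. Mark each coordinate independently with probability $\varepsilon$.

- For an unmarked coordinate, draw the first $k$ answers from $\pi_0$, without reading its sign.
- For a marked coordinate, read its sign and draw the first $k$ answers from $\pi_+'$ or $\pi_-'$ accordingly.
- If a coordinate is probed more than $k$ times, read its sign and generate the later answers as independent Gaussians with the correct mean.

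No other observation depends on $u$. In the stopped history, at most $n/k\le p'/2$ coordinates are probed more than $k$ times. By Markov's inequality, the probability that more than $p'/2$ coordinates are marked is at most $2p\varepsilon/p'\le100\varepsilon<0.05$.

Condition on a set of at most $p'/2$ marks. The procedure then reads at most $p'$ coordinates of $u$, possibly adaptively. Fix its remaining randomness, so that it becomes a decision tree of depth at most $p'$. By Lemma A.4, each leaf has the same probability under the uniform law on $Z_j$ as under the uniform law on the whole cube. Hence
$$P_j'(E_j)\le P_0(E_j)+0.05.\tag{7}$$

Since $M\ge40K$, (5) gives a $j$ with $P_0(E_j)\le0.1$. By (6) and (7), $P_j(E_j)\le0.55$. ∎

### B.4 Proofs of the Main Theorems

*Proof of Theorem 4.1.* Here $Q_0=d\kappa$. For the upper bound, $N=d$, $A=\sqrt{2d}$ and $X=\sqrt{2d}\,d\kappa/K\le\sqrt2$. Apply Proposition 5.3.

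For the lower bound, take $K=c'd^{3/2}\kappa$ with $c'\le1$ depending only on $\beta$. If $K<1$, or if $d$ is bounded in terms of $\beta$, the linear bound suffices. Otherwise
$$M\le41d^{\beta+3/2}\le\min\{p^{\beta+2},2^{p/3}\}.$$
Lemma A.5 gives $\chi\le C_\beta/\sqrt d$, while $Q_0/K=1/(c'\sqrt d)$. So Proposition 5.4(b) applies when $c'\le c_0/C_\beta$. Combine it with the linear bound. ∎

*Proof of Theorem 4.2.* We use $\nu\ge1/3$ and the identity
$$\nu\Big(\frac{s+2}4+\frac sd\Big)=\frac{s+2}4.\tag{8}$$

**Upper bound.** Let $\bar\alpha=\alpha\log(e\alpha)$ and $K=d^2+Q^\nu\bar\alpha^{2/(s+2)}$. This is a budget, because $\bar\alpha^{2/3}\le4d$. We choose $q,m$ so that
$$J_mN^2\le K,\qquad A\,2^{-ms}\le C\sqrt{\bar\alpha}\,K^{-s/d}.\tag{9}$$
Then (8) and $Q_0\le Q$ give $X\le C$, and Proposition 5.3 finishes the proof.

If $K\ge48^d$, take $q=d$ and the largest $m$ with $48^d2^{md}\le K$. Then $2N\le4^d$, so $A\le2$ and $J_mN^2\le K$. Also $2^{-m}\le96K^{-1/d}$, which gives (9).

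If $K<48^d$, take $m=0$ and the largest $q\le d$ with $N^2\le K$. Such a $q$ exists since $K\ge d^2$. Now $K^{s/d}\le48^2$, so it suffices to show $A^2\le C\bar\alpha$. This is immediate if $q=d$.

Otherwise put $y=2ed/(q+1)\ge2e$. We have $\binom{d+j-1}{j}\le(2ed/j)^j$ for $j\le d$. This gives $A^2\le4y$, and the maximality of $q$ gives $\sqrt K<y^{q+1}$. Since $\log K\ge\frac13\log Q$,
$$\frac y{\log y}<\frac{4ed}{\log K}\le12e\alpha.$$
Hence $y\le C\bar\alpha$, proving (9).

**Lower bound.** If $\Lambda\le C_1d$ for a large absolute constant $C_1$, the linear bound suffices. Suppose $\Lambda>C_1d$. Then $Q=Q_0$, because $Q=2d$ implies $\Lambda\le3d$. Both choices of $K$ below are at least $c\Lambda^2$, so they exceed one when $C_1$ is chosen last. Fix a large absolute constant $\alpha_0$.

If $\alpha\le\alpha_0$, take $K=c_0^2Q^\nu$. By (8), condition (a) of Proposition 5.4 holds.

If $\alpha>\alpha_0$, take $K=c'\Lambda^2$ for a small absolute constant $c'$. For large $\alpha_0$, we have $d\ge d_0$ and $K\le Q\alpha\le Q^2$. Also
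$$\log M\le8\log Q\le\frac{8d}{\alpha_0-1}\le\frac p3\log2.$$
Lemma A.5 gives $\chi\le C\sqrt{\log Q/d}\le C\alpha^{-1/2}$. On the other hand, $\nu\le1$ implies
$$(Q/K)^{(s+2)/4}\ge(c')^{-(s+2)/4}\alpha^{-1/2}.$$
So condition (b) holds when $c'$ is small.

In both cases $\mathfrak R_T\ge c\sigma\sqrt T\,\Lambda$, which completes the proof. ∎
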